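\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\hb}{\hat\beta}
\newcommand{\one}{\mathbf 1}

\title{The Min-Rule with Partial Information Sharing:\\
A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the rule of Rao and Vyavahare, in which agents exchange their belief
on one random hypothesis per step. Their main theorem asserts almost sure
learning at the rate of the best KL-divergence in the network. We show that this
statement is false: on a connected undirected network satisfying all its
assumptions, every agent rejects the true hypothesis with positive probability.
We give a short proof of the corrected statement, namely that the claimed rate
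holds almost surely on the event that the beliefs on the truth stay away from
zero. This condition is necessary for learning. It holds with probability one if
there are two hypotheses, or if one normalization is removed from the rule.
\end{abstract}

\section{Introduction}

In distributed hypothesis testing, agents with individually insufficient
observations pool their beliefs to identify an unknown state. Under the min-rule
of Mitra, Richards and Sundaram \cite{MRS}, every agent rejects each false
hypothesis as fast as the best informed agent. Event-triggered and quantized
versions are analyzed in \cite{MRBS}. Sharing a single random hypothesis was
studied for log-linear pooling in \cite{KBS}. Rao and Vyavahare \cite{RV}
combine such sharing with the min-rule, and their Theorem~1 states that the rate
of \cite{MRS} is retained almost surely.

That theorem cannot be proved at full strength, because it is false
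(Theorem~\ref{th:false}). We prove its conclusion on the largest event on which
it can hold (Theorem~\ref{th:rate}), and with probability one for a slightly
simpler rule (Corollary~\ref{cor}). These proofs take half a page. They follow
the plan of \cite{MRS}: bound the normalizers by the belief on the truth, and
pass rates along edges. Unnormalized storage, and the fact that sublinear delays
cost nothing, already appear in \cite{MRBS}. The rest of the paper is the
counterexample. It uses the standard path description of min-plus recursions
\cite{BCOQ}, Kingman's theorem \cite{K}, and the classical ideas of a ring
oscillator and a synchronizing word.

\section{System model}

Agents form a finite strongly connected graph $G=(V,E)$, and $N_i$ denotes the
neighbors of $i$. There are $M$ hypotheses, and the true one is written $*$.
Agent $i$ receives i.i.d.\ observations $o_{i,t}$ with law $f_i(\cdot|*)$ on a
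finite set, independently of the other agents. All likelihoods $f_i(o|h)$ are
positive, and $K_i(h,h')$ is the KL-divergence of $f_i(\cdot|h)$ from
$f_i(\cdot|h')$.

\begin{assumption}\label{as}
Whenever $h\ne h'$, some agent $i$ has $K_i(h,h')>0$.
\end{assumption}

Each agent keeps a local belief $\alpha_{i,t}$ and a public belief
$\beta_{i,t}$, both uniform at $t=0$. \emph{True learning} means that
$\beta_{i,t}(*)\to1$ for all $i$. The local belief is Bayesian:
$\alpha_{i,t}(h)\propto f_i(o_{i,t}|h)\alpha_{i,t-1}(h)$. The ratio
$\alpha_{i,t}(h)/\alpha_{i,t}(*)$ equals $1$ if $K_i(*,h)=0$, and otherwise
decays at rate $K_i(*,h)$ by the strong law. Hence, almost surely,
\begin{equation}\label{eq:local}
\inf_{i,t}\alpha_{i,t}(*)>0,\qquad \alpha_{i,t}(h)=e^{-tK_i(*,h)+o(t)} .
\end{equation}

\section{Learning with partial information sharing}

At time $t$ all agents share one hypothesis $\tau_t$. The $\tau_t$ are i.i.d.,
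uniform and independent of the observations. All agents who hear $j$ hold the
same estimate $\hb_{j,t}$ of its belief, initially uniform. The rule of
\cite{RV} is
\begin{equation}\label{eq:est}
\hb_{j,t}(h)=\frac1{D_{j,t}}
\begin{cases}\beta_{j,t-1}(h),&h=\tau_t,\\ \hb_{j,t-1}(h),&h\ne\tau_t,\end{cases}
\qquad D_{j,t}=1-\hb_{j,t-1}(\tau_t)+\beta_{j,t-1}(\tau_t),
\end{equation}
\begin{equation}\label{eq:min}
\beta_{i,t}(h)=\frac1{Z_{i,t}}
\min\bigl\{\alpha_{i,t}(h),\ \beta_{i,t-1}(h),\ \hb_{j,t}(h)\ (j\in N_i)\bigr\},
\end{equation}
where $Z_{i,t}$ is the sum of the numerators over $h$. Note that $D_{j,t}\le2$
and $Z_{i,t}\le1$. Theorem~1 of \cite{RV} claims that, under
Assumption~\ref{as}, almost surely true learning occurs and
\begin{equation}\label{eq:rate}
\liminf_{t\to\infty}-\frac{\log\beta_{i,t}(h)}t\ \ge\ \max_{j\in V}K_j(*,h)
\qquad(i\in V,\ h\ne*).
\end{equation}
Let $\mathcal E$ be the event $\inf_{i,t}\beta_{i,t}(*)>0$. All beliefs are
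positive, so true learning is impossible outside $\mathcal E$.

\begin{theorem}\label{th:rate}
Let $G$ be strongly connected and let Assumption~\ref{as} hold. Almost surely on
$\mathcal E$, true learning occurs and \eqref{eq:rate} holds.
\end{theorem}

\begin{theorem}\label{th:false}
There are a connected undirected graph and an observation model satisfying
Assumption~\ref{as} for which, with positive probability, $\beta_{i,t}(*)\to0$
exponentially fast for every agent $i$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:rate}}

One lemma is needed. It says that an estimate barely distorts what it stores.

\begin{lemma}\label{lm:store}
Let $T\ge2$, and suppose that every hypothesis is shared in each window
$(t-\log^2t,t]$ lying after $T$. Suppose that some hypothesis $r$ has
$\hb_{j,T}(r)\ge\nu$ and $\beta_{j,s}(r)\ge\nu$ for $T\le s<t$, where $\nu>0$.
Then $\hb_{j,t}(h)$ is $e^{O(\log^4t)}$ times the last value sent by $j$ for $h$
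after $T$, or times $\hb_{j,T}(h)$ if none was sent. The constant depends only
on $\nu$.
\end{lemma}

\begin{proof}
Up to time $t$, a stored value is divided by at most $1+\log^2t$ normalizers.
Each is at most $2$, so the entry $r$ is always at least $\nu2^{-1-\log^2t}$. A
normalizer is a sum that includes this entry, so it is $e^{O(\log^2t)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
By Borel--Cantelli, the window condition almost surely holds for some $T$. On
$\mathcal E$, Lemma~\ref{lm:store} then applies to every agent with $r=*$.
Together with \eqref{eq:local}, it shows that the numerator of $*$ in
\eqref{eq:min} is $e^{-o(t)}$. So $Z_{i,t}=e^{-o(t)}$, and
\[
\beta_{i,t}(h)\le e^{o(t)}
\min\{\alpha_{i,t}(h),\ \beta_{j,\sigma-1}(h)\ (j\in N_i)\},
\]
where $\sigma=t-o(t)$ is the last time at which $h$ was shared. Thus the left
side $r_i$ of \eqref{eq:rate} satisfies $r_i\ge K_i(*,h)$, and $r_i\ge r_j$ for
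$j\in N_i$. Strong connectivity gives \eqref{eq:rate}, and Assumption~\ref{as}
then gives true learning.
\end{proof}

\subsection{Two cases of almost sure learning}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:rate}, true learning and
\eqref{eq:rate} hold almost surely if the division by $D_{j,t}$ is omitted from
\eqref{eq:est}. For $M=2$ they hold almost surely for the original rule.
\end{corollary}

\begin{proof}
Put $\nu=\inf_{i,t}\alpha_{i,t}(*)>0$. By induction, all beliefs and estimates
give $*$ a value of at least $\nu$. Indeed, \eqref{eq:min} preserves this bound
because $Z_{i,t}\le1$, and so does copying a value. For $M=2$, rule
\eqref{eq:est} turns two values $p,q\ge\nu$ into $p/(p+1-q)$ or $q/(q+1-p)$, and
both are at least $\nu$. So $\mathcal E$ has probability one and the preceding
proof applies. Without the division, Lemma~\ref{lm:store} is trivial.
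\end{proof}

Lemma~2 of \cite{RV} asserts that $\mathcal E$ always has probability one, but
its induction does not carry the lower bound over to the estimates. For example,
let the belief be $(\frac13,\frac12,\frac16)$ and the estimate be uniform.
Sharing the second entry lowers the first entry of the estimate from $\frac13$
to $\frac27$. We now make such losses accumulate.

\section{A network that rejects the true hypothesis}

The hypotheses are $*,0,1,2,g_1,\dots,g_n$. There are \emph{main agents}
$H',H,I,J_1,\dots,J_m$ with $m\le n$, a \emph{switch} $W$, and \emph{clock
agents} $C_1,\dots,C_6$. The undirected edges are
\begin{gather*}
H'H,\quad HI,\quad WI,\quad WC_1,\qquad IJ_k,\quad WJ_k\quad(k\le m),\\
C_1C_2,\quad C_1C_3,\quad C_2C_4,\quad C_3C_4,\quad C_4C_5,\quad C_5C_6,\quad
C_6C_1,\quad C_6C_2 .
\end{gather*}
We call $1,2,g_1,\dots,g_m$ the \emph{working} hypotheses.

We will arrange that $K_i(*,h)=\kappa a_i(h)$, with $\kappa>0$ and $a_i(*)=0$.
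A main agent has $a_i(0)=0$ and $a_i(h)=3$ for $h\notin\{*,0\}$, with two
exceptions: $a_{J_k}(g_k)=2-\delta$ for a small $\delta>0$, and the numbers
$a_{H'}(h)$, $h\notin\{*,0\}$, are distinct points of $[2,3]$. The other agents
have $a_i(g_k)=100$ for all $k\le n$, and the remaining values are in
Table~\ref{tab}. Agent $W$ will have identical likelihoods under $0$ and $1$.
Assumption~\ref{as} holds, since $W$ separates $*$ from $0$ and $H'$ separates
every other pair.

The \emph{depth} of a number $p$ at time $t$ is $-\log p/(\kappa t)$. A minimum
of values corresponds to a maximum of depths. Normalizing subtracts the smallest
depth, up to $O(1/t)$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
 & $a_i$ & depths of the numerators in \eqref{eq:min} & depths of the belief\\
\hline
$C_1$ & $141,\ 1,\ 100$ & $141,\ 44-4u,\ 100$ & $97+4u,\ 0,\ 56+4u$\\
$C_2$ & $99,\ 1,\ 100$ & $99+4\phi,\ 44-4u,\ 100$ & $55+4u+4\phi,\ 0,\ 56+4u$\\
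$C_3$ & $1,\ 42,\ 100$ & $97+4v,\ 42,\ 100$ & $55+4v,\ 0,\ 58$\\
$C_4$ & $1,\ 15,\ 100$ & $55+4x,\ 15,\ 100$ & $40+4x,\ 0,\ 85$\\
$C_5$ & $1,\ 50,\ 120$ & $40+4y,\ 50,\ 120$ & $0,\ 10-4y,\ 80-4y$\\
$C_6$ & $105,\ 120,\ 76$ & $105,\ 120,\ 80-4\bar w$ & $25+4\bar w,\ 40+4\bar w,\ 0$\\
$W$ & $99,\ 99,\ 100$ & $99+4\phi,\ 99,\ 100$ & $4\phi,\ 0,\ 1$
\end{tabular}
\caption{Each triple refers to the hypotheses $0,1,2$. The variables are defined
in \eqref{eq:vars}, $\phi=(v-\frac12)^+$, and a bar means $\min(\cdot,1)$. The
last two columns are established in Lemma~\ref{lm:structure}.}
\label{tab}
\end{table}

The idea is as follows. Suppose that $*$ is very deep everywhere. The clock then
oscillates and makes $J_k$ alternate between believing $0$ and believing $g_k$.
The resulting normalizers $D>1$ push the other hypotheses deeper. Agent $J_k$
does not harm $g_k$ in this way, so $g_k$ is harmed by $m-1$ agents while $*$ is
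harmed by $m$. For the right $m$, the truth stays very deep and the working
hypotheses stay shallow enough to keep the mechanism running.

\subsection{A limit model}

We first study a model driven by $(\tau_t)$ alone, which does not involve
$\kappa$ or $\delta$. A counter modulo $9$ advances when the hypothesis it
awaits is shared, and otherwise stays put. The last row below will be used in
Lemma~\ref{lm:structure}.
\begin{equation}\label{eq:counter}
\begin{array}{c|ccccccccc}
\text{state}&0&1&2&3&4&5&6&7&8\\ \hline
\text{awaits}&1&0&0&2&1&0&0&0&2\\
uv\bar x\bar y\bar w&00000&10000&11100&11110&11111&01111&00111&00011&00001
\end{array}
\end{equation}
The system is \emph{closed} in states $3,4,5,6$ and \emph{open} otherwise. Both
$1$ and $2$ are shared during every closed period. Agent $J_k$ is \emph{armed}
if the system was closed at the last share of $g_k$.

Write $\one_h$ for a point mass. The limit beliefs are:
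\begin{itemize}
\item $b_H=b_{H'}=b_I=\one_0$;
\item $b_{J_k}=\one_{g_k}$ if the system is closed and $J_k$ is armed, and
$b_{J_k}=\one_0$ otherwise;
\item $b_W=\one_1$ in states $2,3,4,5$, and $b_W=\frac12(\one_0+\one_1)$
otherwise.
\end{itemize}
The limit estimates $e_j$ and their normalizers $D_j$ follow \eqref{eq:est} with
$b$ in place of $\beta$. Here $e_H=e_{H'}=e_I=\one_0$, with $D=1$. The estimate
$e_W$ is supported on $\{0,1\}$, with $e_W(1)>0$. The estimate $e_{J_k}$ is
supported on $\{0,g_k\}$, and is set to $\one_0$ whenever its normalizer
vanishes. For a main agent put
\[
Z_{i,t}=\min\{\tfrac12,\ b_{i,t-1}(0),\ e_{j,t}(0)\ (j\in N_i)\}.
\]

Consider the sequence of shares
\[
\omega_0=(000\;21\;00\;21\;000\;2)\,(1\;000\;21\;000\;2).
\]
Its first six groups take the set of all counter states successively to
$\{0,3,4,8\}$, $\{1,5\}$, $\{3,7\}$, $\{5,7\}$, $\{8\}$ and $\{0\}$. The second
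bracket runs one full cycle, and its last three zeros set $e_W(0)$ to
$0,\frac13,\frac37$. Let $\omega$ consist of a list of all hypotheses, then
$\omega_0$, then $g_1\cdots g_n$. The last part disarms every $J_k$ and sets
$e_{J_k}=\one_0$. So the state after $\omega$ does not depend on the earlier
state.

Extend $(\tau_t)$ to a two-sided i.i.d.\ sequence. The model then has a unique
solution for all times, and this solution is stationary and ergodic. In it,
$e_W(0)=0$ exactly when the system is closed. Hence
\begin{equation}\label{eq:Z}
Z_H=Z_{H'}=\tfrac12\ \text{ always},\qquad Z_I=Z_{J_k}=0\ \text{ when closed}.
\end{equation}

\subsection{Growth of path weights}

A \emph{node} is the belief of a main agent, or the estimate of a main agent, at
a given time. For $h\ne0$, an \emph{$h$-path} follows the dependencies in
\eqref{eq:est} and \eqref{eq:min}. Its allowed moves are:
\begin{itemize}
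\item from belief $i$ at $t-1$ to belief $i$ at $t$;
\item from belief $j$ at $t-1$ to estimate $j$ at $t$, if $\tau_t=h$;
\item from estimate $j$ at $t-1$ to estimate $j$ at $t$, if $\tau_t\ne h$;
\item from estimate $j$ at $t$ to belief $i$ at $t$, if $j\in N_i$.
\end{itemize}
The \emph{weight} of a path from time $s$ to time $t$ is the product of the
normalizers of its nodes with times in $(s,t]$. In the limit model, let
$V_{s,t}(h)$ be the largest weight. Let $U_{s,t}(h)$ be the largest weight of a
path that begins and ends at the belief of $H$. Both lie in
$[2^{-(t-s)},2^{t-s}]$. Moreover, $\log V$ and $-\log U$ are subadditive.

Kingman's theorem \cite{K} gives the following: if $X_{s,t}$ is stationary,
ergodic and subadditive with $|X_{s,t}|\le C(t-s)$, then $X_{0,t}/t$ converges
to a constant, almost surely and in mean. So we may define
$\lambda_m(h)=\lim t^{-1}\log U_{0,t}(h)$.

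\begin{lemma}\label{lm:growth}
We also have $t^{-1}\log V_{0,t}(h)\to\lambda_m(h)$. There are $n\ge m\ge1$ such
that $\lambda_m(*)>0$ and $\lambda_m(h)\le0$ for every working hypothesis $h$.
\end{lemma}

\begin{proof}
Shares of $h$ in the closed state have positive frequency, so their largest gap
up to time $t$ is $o(t)$. By \eqref{eq:Z}, a path of positive weight is at $H$
or $H'$ just before each such share after time $1$. Consider its part before the
first visit to $H$, or after the last, or the whole path if it avoids $H$. If
this part avoids $H'$, it has length $o(t)$. Otherwise it waits at $H'$, apart
from at most two stays in estimates, each of length $o(t)$. Replacing these
parts by waiting at $H$ gives $V_{0,t}\le e^{o(t)}U_{0,t}$. This proves the
first claim. The second takes three steps.

\smallskip
\emph{Step 1: $\lambda_m(h)\le0$ for $h\in\{1,2\}$.}
Cut time into intervals just before each share of $h$. In each interval a path
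visits at most one estimate and ends at a belief. The interval contributes a
factor of at most $\frac12$, unless that estimate is some $e_{J_k}$. This
exception cannot occur in two consecutive intervals.

Consider an exceptional interval on a path of positive weight, and let it
contain $\ell$ shares of $0$. By \eqref{eq:Z} it begins in the open state. The
system cannot close and reopen within it. So $b_{J_k}$ is first $\one_0$, and
then possibly $\one_{g_k}$ until the end. Let $(X,Y)$ be
$(e_{J_k}(0),e_{J_k}(g_k))$ times the product of the $D_{J_k}$ since the
interval began. Initially $X+Y=1$. In the first phase, a share of $0$ replaces
$X$ by $X+Y$, and a share of $g_k$ replaces $Y$ by $0$. In the second phase $X$
cannot increase. So $X\le\max(1,\ell)\le2^{(\ell-1)^+}$. The path leaves the
estimate through $I$, and $Z_I\le e_{J_k}(0)$. Hence the interval contributes at
most $2^{(\ell-1)^+}$.

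Over all intervals, the counts $\ell$ are i.i.d.\ with
$\mathsf P(\ell=j)=2^{-j-1}$, so $\mathsf E(\ell-1)^+=\frac12$. The exceptional
intervals among the first $N$ therefore contribute at most $2^{N/2+o(N)}$. The
others contribute at most $2^{-(N-1)/2}$.

\smallskip
\emph{Step 2: $\lambda_m(g_k)\le\lambda_{m-1}(*)$ for $k\le m$, with $n$ fixed.}
A $g_k$-path from $H$ to $H$ of positive weight can enter $e_{J_k}$ only in the
open state. That share has $D\le1$ and sets $e_{J_k}=\one_0$. Until the next
share of $g_k$, the estimate remains $\one_0$ and $D\le1$. So replacing $J_k$ by
$H$ throughout the path does not lower its weight. Deleting $J_k$ from the
network then does not lower any remaining normalizer. In the smaller limit
model, $g_k$ and $*$ play symmetric roles.

\smallskip
\emph{Step 3: $\lambda_n(*)>0$ for large $n$.}
Cut time into intervals just before each share of $*$, and group them in fours.
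The groups are i.i.d. We use paths that enter an estimate at the first step of
each interval and leave it at the last. The route $H,H',H,H',H$ crosses any
group with weight $\frac1{16}$. Fix an integer $q\ge1$. Call a group
\emph{good} if, for some $k$, deleting all $g_l$ with $l\ne k$ leaves the four
intervals
\[
*\,\omega_0\,g_k\quad\big|\quad *\quad\big|\quad
*\;100210\;g_k^{\,q+1}\;00\quad\big|\quad * .
\]
In a good group take the route $H,I,J_k,I,H$. At the end of each of the first
three intervals, the last two zeros have moved the counter from $6$ to $8$. So
$e_W(0)=\frac37$ and all $e_{J_l}(0)\ge\frac12$. The four factors $Z$ are thus
$\frac37,\frac37,\frac37,\frac12$.

In the third interval $J_k$ starts unarmed, with $e_{J_k}=\one_0$. The shares
$100210$ bring the counter to $6$, and the first $g_k$ arms $J_k$. So far $D=1$.
The next $q$ shares of $g_k$ give $D=\frac21,\frac32,\dots,\frac{q+1}q$, and the
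two zeros give $D=\frac q{q+1}$ and $D=2$. The weight of the route is therefore
$(\frac37)^3q\ge q/16$.

The hypotheses $*,0,1,2$ appear in the required order with a probability $c>0$
that is independent of $n$ and $q$. Generate the shares by independent Poisson
processes of rate one, one for each hypothesis. Given suitable arrival times for
those four, the $g_k$ fit the pattern independently, each with the same positive
probability. So the probability of a good group tends to $c$ as $n\to\infty$.
Choose $q$ with $c\log q>\log16$, and then $n$ large. The strong law gives
$\lambda_n(*)>0$.

\smallskip
Finally, $\lambda_0(*)\le0$, because all normalizers are then at most $1$. Take
the least $m$ with $\lambda_m(*)>0$.
\end{proof}

Fix these $n$ and $m$, and put $\kappa=\lambda_m(*)/4000$. Call a block of $L$
steps \emph{regular} if $\omega$ occurs within the $\rho$ steps preceding it.
For a block and a working hypothesis $h$, define
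\[
\bigl(\xi(*),\xi(h)\bigr)=
\begin{cases}
(\log U(*),\ \log V(h))&\text{if the block is regular},\\
(-L\log2,\ L\log2)&\text{otherwise},
\end{cases}
\]
where $U$ and $V$ are taken over the block. By Lemma~\ref{lm:growth} we can fix
$L$, and then $\rho$, so large that
\begin{equation}\label{eq:means}
\mathsf E\,\xi(*)\ge2000\kappa L,\qquad \mathsf E\,\xi(h)\le\kappa L .
\end{equation}
Put $\delta=1/(10(\rho+L))$. Only a large starting time $T$ remains to be
chosen.

\subsection{Reaching a bad state}

We return to the rule \eqref{eq:est}--\eqref{eq:min}, with its uniform initial
values. For $W$ and the clock agents, let $d_i(h)$ be the belief depths in
Table~\ref{tab} when all variables are zero. Extend them to the $g_k$ by using
numerator depth $100$.

\begin{lemma}\label{lm:start}
For all large $T$ there are likelihoods as specified above, whose log-likelihood
ratios have variances bounded independently of $T$, such that the following hold
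with positive probability.
\begin{enumerate}
\item $\alpha_{i,T}(h)\propto e^{-\kappa Ta_i(h)}$ for all $i$.
\item At times $T-1$ and $T$, all public beliefs and estimates have depth at
least $2000$ on $*$.
\item Up to $O(1/T)$, the vectors $\beta_{i,T-1}$ and $\hb_{i,T}$ have these
depths on false hypotheses. For $W$ and the clock agents they are $d_i$. For a
main agent the depth is $0$ on hypothesis $0$. On the others it lies in
$[2-\delta,3]$, and equals $3$ if $i=I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prescribe the local beliefs and the shares up to time $T$. Keep all
local beliefs uniform, so that nothing changes, until the following three
phases. They end at $T$, and their lengths do not depend on $T$.

In the first phase, share $*$ for $|V|+1$ steps. Let $\alpha_W$ have a large
depth $\Gamma$ on $*$ and equal values elsewhere, and keep the other local
beliefs uniform. The smallest value on a false hypothesis falls by at most a
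factor $2$ per step, so all normalizers stay above a constant. Hence depth
$\Gamma-O(1/T)$ on $*$ reaches every public belief and estimate.

In the second phase, share $*$ once and then list all hypotheses. Give $W$ and
the main agents the local beliefs in (1). Give clock agent $i$ local depth
$1000+d_i(h)$ on each false $h$. This exceeds the depths of its other inputs, so
its public belief has depths $d_i$. The numerators of $W$ on false hypotheses
also come from its local belief. The main agents receive depth $0$ on hypothesis
$0$, and depth at most $3$ on the other false hypotheses. Each agent keeps some
fixed entry above a constant, so the $D$'s stay above a constant. This gives
(3).

The third phase is the single step $\tau_T=*$, with all local beliefs as in (1).
In the last two phases every normalizer has depth at most $1001$. So (2) holds
throughout them if $\Gamma$ is a large enough constant.

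To realize these local beliefs, use the observation set $\{1,\dots,T,+,-\}$. Put
\[
f_i(r|h)=\varepsilon\,\alpha_{i,r}(h)/\alpha_{i,r-1}(h)\qquad(1\le r\le T),
\]
and divide the remaining mass between $+$ and $-$ in proportions $p_{i,h}$ and
$1-p_{i,h}$. Observing $r$ at each time $r\le T$ produces the prescribed
beliefs. If $a_i(h)=0$, take $p_{i,h}=\frac12$; then
$f_i(\cdot|h)=f_i(\cdot|*)$. Otherwise, for small $\varepsilon$, continuity
gives $p_{i,h}\in(0,\frac12)$ with $K_i(*,h)=\kappa a_i(h)$. The prescription
treats $0$ and $1$ alike at $W$, so we can take $p_{W,0}=p_{W,1}$. As
$\varepsilon\to0$, the variances tend to finite limits that do not depend on
$T$. Choose $\varepsilon$ small in terms of $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:false}}

Condition on the history in Lemma~\ref{lm:start}. Drive the stationary limit
model by $(\tau_t)_{t>T}$ and an independent fictitious past. Divide the times
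after $T$ into blocks of length $L$. Let $\mathcal G$ be the event that, for all
$t\ge T$:
\begin{itemize}
\item[(G1)] $|\log(\alpha_{i,t}(h)/\alpha_{i,t}(*))+\kappa a_i(h)t|\le t^{2/3}$
for all $i$ and $h$;
\item[(G2)] $\omega$ occurs in $(t-\log^2t,t]$, if this window lies after $T$;
\item[(G3)] for $h=*$ and for each working $h$, the sum of
$\xi(h)-\mathsf E\,\xi(h)$ over the blocks completed by time $t$ has absolute
value at most $\kappa t/10$.
\end{itemize}
Each condition has probability tending to $1$ as $T\to\infty$. For (G1), use
Kolmogorov's inequality on dyadic ranges. For (G2), sum the failure
probabilities $e^{-c'\log^2t}$. For (G3), use the ergodic theorem. From now on
we work on $\mathcal G$, and $o(1)$ denotes a quantity that tends to zero as
$T\to\infty$, uniformly in $t\ge T$ and on $\mathcal G$.

We will prove the following statement for all $t\ge T$.
\begin{itemize}
\item[$(A_t)$] At time $t$, every working hypothesis has depth at most $3.5$ at
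every node, and $\beta_{H,t}(*)$ has depth at least $1000$.
\end{itemize}
Define $u,v,x,y,w$ at each time through the depths of stored values:
\begin{equation}\label{eq:vars}
\begin{array}{c|ccccc}
\text{value}&\hb_{C_6}(1)&\hb_{C_1}(0)&\min\{\hb_{C_2}(0),\hb_{C_3}(0)\}
&\hb_{C_4}(0)&\hb_{C_5}(2)\\ \hline
\text{depth}&44-4u&97+4v&55+4x&40+4y&80-4w
\end{array}
\end{equation}
At time $T$ they are $(1,0,0,0,0)+O(1/T)$. In the next lemma, the counter
therefore starts at time $T$ in state $1$, with every $J_k$ unarmed. It agrees
with the stationary model after the first $\omega$.

\begin{lemma}\label{lm:structure}
Let $T$ be large, and suppose $(A_s)$ holds for $T\le s<t$. Then the following
hold at all times in $[T,t]$, with errors $o(1)$.
\begin{enumerate}
\item[(a)] Every public belief has depth at least $400$ on $*$.
\item[(b)] Table~\ref{tab} is valid. Its agents have numerator depth at least
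$100$ on $g_k$, with equality for $k\le m$. The vector
$(u,v,\bar x,\bar y,\bar w)$ follows \eqref{eq:counter}, and
$x,y,w\le\frac32$.
\item[(c)] The beliefs of $W$ and the main agents equal their limit beliefs.
Entries that vanish in the limit have depth at least $\frac34$, except that
$\beta_{J_k}(0)$ has depth $\delta$ when $b_{J_k}=\one_{g_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We assume the statements before time $t$ with errors at most $\delta/10$, and
deduce them through time $t$ with errors $o(1)$. Errors therefore do not
accumulate in the induction. For $t=T$, Lemma~\ref{lm:start} supplies the
inputs. We omit $o(1)$ terms from depths.

Each agent other than the $J_k$ gives probability at least $\frac13$ to one
fixed hypothesis. By Lemma~\ref{lm:store}, its estimate retains the depths last
sent. The estimate of $J_k$ is no deeper than what was last sent, because
$D\le2$. Every agent is within distance $5$ of $H$ along a route with no
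intermediate $J_k$, and all earlier $Z$'s have depth at most $100$. Hence every
numerator of $*$ has depth at least $500$. This gives (a) once the other
numerators have been found.

\smallskip
\emph{The clock.} The depth of a numerator is the largest of $a_i(h)$, the
agent's previous depth, and the depths stored from its neighbors. We compare
these using the edge list and Table~\ref{tab}. On each hypothesis, an agent's
belief depths always lie below its listed numerator depths, so its previous
belief is irrelevant. Apart from the stored values used in the table's numerator
column, the depths received on $0,1,2$ are at most
\begin{gather*}
C_1:(61,0,60),\quad C_2:(46,0,85),\quad C_3:(46,0,85),\quad C_4:(0,10,80),\\
C_5:(29,44,85),\quad C_6:(101,10,60),\quad W:(\delta,3.5,60),
\end{gather*}
up to errors less than $1$. These also lie below the listed numerator depths. On
working $g_k$, all received and previous depths are below $100$. This proves the
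table.

Comparing the table with \eqref{eq:vars} gives the updates
\[
\text{share }0:\ (v,x,y)\leftarrow\bigl(u,\ \max\{v,\,u+(v-\tfrac12)^+\},\ x\bigr),
\qquad
\text{share }1:\ u\leftarrow1-\bar w,\qquad
\text{share }2:\ w\leftarrow y .
\]
By (G1), the error in a step at time $s$ is $O(s^{-1/3})$. These maps induce
maps of $(u,v,\bar x,\bar y,\bar w)$, which act on the nine listed vectors as in
\eqref{eq:counter}. Near $(u,v)=(0,0),(1,0),(0,1),(1,1)$, the new $\bar x$ is
respectively $\max(u,v)$, $\bar u$, $\bar v$ and the constant $1$. So no update
enlarges a small error in the maximum norm.

Moreover, the second bracket of $\omega_0$ erases all earlier errors. Its shares
$1000$ set $\bar x=\bar y=1$. The shares $21$ then set $u=0$, and $0002$ set the
other variables to $0$. By (G2), the total error at time $s$ is
$O(s^{-1/3}\log^2s)=o(1)$. The updates also give $x,y,w\le\frac32$. This proves
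(b).

\smallskip
\emph{The switch.} When $v$ is near $0$, the numerators of $W$ on $0$ and $1$
both come from $\alpha_W$, so they are exactly equal. When $v$ is near $1$,
$\beta_W(0)$ has depth $2$. This gives (c) for $W$. Consequently $\hb_W(0)$ has
depth $2$ when the system is closed, and depth $0$ when it is open. On working
hypotheses $\hb_W$ has depth at most $1$.

\smallskip
\emph{The main agents.} At $H$ and $H'$, the numerator of $0$ is
$\frac12+o(1)$ and all others have depth at least $2$. At $I$ and $J_k$, the
numerator of $0$ has depth $2$ when closed, and depth less than $2\delta$ when
open. The other numerators of $J_k$ have depth at least $2-\delta$. So
$\beta_{J_k}(0)$ and $\hb_{J_k}(0)$ always have depth at most $\delta$, which
improves the bound $2\delta$ to $\delta$.

The other numerators of $I$ have depth at least $3$, which gives (c) for $I$.
The depth of $\beta_I(g_k)$ is at least $3-\delta$ when open. By the hypotheses
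$(A_s)$, it is at most $3.5-2=1.5$ when closed.

At $J_k$, all numerators outside $\{0,g_k\}$ have depth at least $3$. If $J_k$
is unarmed, the value stored from $I$ gives the numerator of $g_k$ depth at
least $3-\delta$. If $J_k$ is armed, we claim that this depth is $2-\delta$. The
local belief supplies $2-\delta$, and the neighbors supply at most $1.5$. Just
before arming, the system was closed, so $\beta_{J_k}(g_k)$ had depth at most
$3.5-(2-\delta)<2-\delta$. Since $Z\le1$, the previous belief is never deeper
than the largest of this depth and the inputs received since arming. The claim
follows. Comparing the numerators of $0$ and $g_k$ now gives (c) for $J_k$.
\end{proof}

\begin{lemma}\label{lm:approx}
Under the same hypotheses, consider a regular block that begins after $T+\rho$.
At its times up to $t$, the actual normalizers of all nodes differ by $o(1)$
from those of the limit model.
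\end{lemma}

\begin{proof}
By Lemmas~\ref{lm:store} and~\ref{lm:structure}, the estimates of $H,H',I$ are
$\one_0+o(1)$. The preceding $\omega$ contains a share of $0$ in state $5$,
which makes $\hb_W=\one_1+o(1)$ and $e_W=\one_1$. Only boundedly many steps
follow, and the limit normalizers of $W$ are positive. Hence $\hb_W=e_W+o(1)$ by
continuity.

Each $D_{J_k}$ has depth at most $\delta+o(1)$, since it is a sum that includes
the entry $0$. Every hypothesis was shared in the last $\rho+L$ steps. So an
entry sent with depth at least $\frac34$ still has depth at least
$\frac34-(\rho+L)\delta-o(1)>\frac12$. If the last share of $g_k$ came from the
limit belief $\one_0$, it follows that $\hb_{J_k}=\one_0+o(1)$, while
$e_{J_k}=\one_0$. This is the case at the end of $\omega$. If instead it came
from $\one_{g_k}$, the limit entry $g_k$ has been at least $2^{-\rho-L}$ since
that share, and so have the limit normalizers. Continuity then preserves
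$\hb_{J_k}=e_{J_k}+o(1)$.

Thus all the $D$'s converge. So do the $Z$'s, because a main agent has
$\alpha_i(0)=\frac12+o(1)$ and all its other numerators are $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:false}]
Lemma~\ref{lm:start} gives $(A_T)$. Suppose that $(A_s)$ holds for $T\le s<t$.
Define $\tilde U$ and $\tilde V$ like $U$ and $V$, using the actual normalizers.
On each completed block beginning after $T+\rho$,
\[
\log\tilde U(*)\ge\xi(*)-o(1),\qquad \log\tilde V(h)\le\xi(h)+o(1)
\quad\text{for working }h.
\]
On regular blocks this follows from Lemma~\ref{lm:approx}, since $U$ and $V$ are
maxima of boundedly many products and are at least $2^{-L}$. On the other blocks
it follows from $Z_H=\frac12+o(1)$, $Z\le1$ and $D\le2$. The same bounds show
that the initial and incomplete blocks contribute $O(1)$. By \eqref{eq:means}
and (G3), for $T\le s\le t$,
\begin{align*}
\log\tilde U_{T,t}(*)&\ge2000\kappa(t-T)-(0.1+o(1))\kappa t,\\
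\log\tilde V_{s,t}(h)&\le\kappa(t-s)+(0.2+o(1))\kappa t .
\end{align*}

By \eqref{eq:est} and \eqref{eq:min}, the value at the end of any path is at
most its initial value divided by its weight. Hence
\[
\beta_{H,t}(*)\le e^{-2000\kappa T}/\tilde U_{T,t}(*)\le e^{-1000\kappa t}.
\]

For a working $h$, start from any node at time $t$ and trace backwards, always
following a term that attains the minimum. Stop on reaching time $T$, a local
belief, or $\hb_W$. If this happens at time $s$, the value found has depth at
most $3+o(1)$ at that time. The value at the original node is this value divided
by the normalizers passed, whose product is at most $\tilde V_{s,t}(h)$. Its
depth is therefore at most
\[
\frac{3s+(t-s)}t+0.2+o(1)<3.5 .
\]

This proves $(A_t)$ for all $t\ge T$, once $T$ is large. By
Lemma~\ref{lm:structure}(a), $\beta_{i,t}(*)\le e^{-399\kappa t}$ for every
agent $i$ and all $t\ge T$. The history in Lemma~\ref{lm:start} has positive
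probability, and $\mathcal G$ has positive probability given that history.
\end{proof}

\section{Conclusion}

For the rule of \cite{RV}, the claimed rate holds almost surely wherever
learning occurs, but learning can fail. Storing the received values without
renormalizing them restores the whole statement at no cost in communication or
memory. The counterexample needs many hypotheses and a very unlikely initial
history, so it does not conflict with the simulations in \cite{RV}. We have not
determined the least number of hypotheses for which failure is possible, and we
make no claim about the memory-efficient rule of \cite{RV}.

\end{document}
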